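\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title{Gaussian process regression for the wave equation beyond the point source limit. Localization of $J$ extended sources with $\max(J+1,5)$ sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
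\maketitle

\begin{abstract}
Henderson, Noble and Roustant linked Gaussian process regression for the 3 dimensional wave equation to multilateration. Their result concerns one small source, a known wave speed, noiseless data and a rank one substitute for the marginal likelihood. We prove a localization result for the exact marginal likelihood of their radial kernels, without any small source limit. It covers $J$ radially symmetric sources of any size, with unknown profiles, an unknown wave speed and noisy data. The sources may overlap and may contain sensors. We first show that every such family of sources is stably determined by almost every layout of $\max(J+1,5)$ sensors, whereas $J-1$ sensors never suffice for large sources. We next show that maximizing the marginal likelihood recovers the centers, the speed and the whole wave field. When the profiles lie in the reproducing kernel Hilbert space of the prior, the estimated centers and speed are asymptotically normal and attain the semiparametric Cram\'er--Rao bound.
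\end{abstract}

{\footnotesize Keywords: wave equation, Gaussian process regression, marginal likelihood, source localization, multilateration, semiparametric efficiency.}

\section{Introduction}

A Gaussian process prior can be built so that its sample paths solve a given linear partial differential equation. The physical parameters of the equation then become hyperparameters of the covariance kernel. They are usually tuned by maximizing the marginal likelihood, and one would like to know when this procedure returns their true values.

For the free space wave equation in dimension 3, such kernels were obtained by Henderson, Noble and Roustant \cite{hnr_bernoulli,hnr}. The localization result of \cite{hnr} (Propositions 3.5 to 3.7 and the discussion that follows them) deals with one source whose radius tends to zero. The kernel is replaced by a rank one kernel built from a known radial mollifier, the data are generated by the same mollifier, and the speed is known. The resulting likelihood is asymptotically a function of a correlation coefficient, and it is maximal at the intersection of the spheres used in multilateration. The experiments of \cite{hnr} suggest that much more is true: centers and speed are well estimated for large radial sources with unknown profiles. No theorem covers that regime in \cite{hnr}, where quantitative guarantees for the reconstruction are also left open.

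In this article, we remove the small source limit. As in the point source analysis of \cite{hnr}, the initial position is zero. The initial speed is a sum of $J$ radial functions with unknown centers and profiles. Each of $q$ sensors takes $N$ noisy samples. Our results are the following.
\begin{itemize}
\item For every such source family, almost every layout of $q\ge\max(J+1,5)$ sensors determines the centers, the profiles and the wave speed, with Lipschitz stability (Propositions \ref{prop:layout} and \ref{prop:stab}). For $J\ge 4$ and unrestricted radii, this number is optimal up to one sensor (Proposition \ref{prop:lower}).
\item For these layouts, the maximizer of the exact marginal likelihood is consistent, and the Kriging mean converges to the wave field in $L^2(\R^3)$. For profiles in the reproducing kernel Hilbert space (RKHS) of the prior, the centers and the speed are estimated at the rate $N^{-1/2}$ with the efficient covariance (Proposition \ref{prop:main}).
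\end{itemize}
The rank one likelihood of \cite{hnr} is the special case of one source, a rank one prior, a known speed and no noise.

The main difficulty is that extended sources have no individual arrival times. Each sensor records a superposition of $2J$ delayed copies of $J$ unknown functions. We recover the delays algebraically, from the $\Q$-linear relations between the frequencies of certain exponential sums.

\paragraph{Related literature}
Identification of point sources from finitely many sensors is studied in \cite{jiliu} for frequency independent strengths and in \cite{chen} for a common emitted signal. Boutin and Kemper \cite{boutin} match arrival times between sensors when these times are observed directly; condition (G3) in our proof is a statement of that kind. In array processing, Wax and Ziskind \cite{wax} assume that any $q$ steering vectors are linearly independent. They obtain uniqueness with $J+1$ sensors when the source signals have full rank, and with $2J$ sensors for arbitrary signals. We make no such assumption on steering vectors, we have a single observation per frequency, and the profiles may be identical. Moradifam \cite{moradifam} localizes point sources and small sources in an unknown heterogeneous medium from data on a whole surface, with an error term of the order of the source radius. Radial sources for the heat equation are considered by Jin and Zhou \cite{jinzhou}. We are not aware of an earlier result that recovers $J$ arbitrary profiles together with their centers from $J+1$ sensors.

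On the statistical side, the case of one source is close to the estimation of the center of symmetry of an unknown signal; see \cite{dgt}, and \cite{castillo} for Gaussian process priors. Our proof of asymptotic normality follows the classical method of perturbing a penalized estimator along a least favorable direction \cite{mammen}. Here the log determinant must also be controlled, and the kernel is not differentiable in the parameters. The algebraic part relies on Dieudonn\'e's bound for linear spaces of singular matrices \cite{dieudonne,flanders}.

\paragraph{Organization of the paper}
Section 2 recalls the marginal likelihood and the radial wave kernels. Section 3 states and discusses the results. Section 4 lists what remains open. All proofs are in the appendix.

\paragraph{Notations}
Euclidean norms are denoted by $|\cdot|$, and $L^2$ norms and inner products by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The exponent $T$ denotes transposes and adjoints, and a star denotes true values. The Fourier transform is $\mathcal Fg(\omega)=\int g(t)e^{-\ii\omega t}dt$. The constant $C$ may change from line to line. It may depend on the true sources, the layout and the model, but never on $N$.

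\section{Background on Gaussian process regression}

\subsection{Marginal likelihood and Kriging mean}
Let $\cH$ be the RKHS of a centered Gaussian prior, and let $\sA:\cH\to\R^n$ be a bounded linear observation map. The covariance matrix of the observed values is $K=\sA\sA^T$. Given data $Y\in\R^n$ and $\lambda>0$, the negative log marginal likelihood is, up to normalization,
\begin{equation}\label{eq:L}
Y^T(K+\lambda I_n)^{-1}Y+\log\det(K+\lambda I_n),
\end{equation}
see \cite{gpml}. Completing the square gives
\begin{equation}\label{eq:ridge}
\lambda Y^T(K+\lambda I_n)^{-1}Y=\min_{g\in\cH}\ |Y-\sA g|^2+\lambda\|g\|_{\cH}^2 .
\end{equation}
The minimizer is the Kriging mean $\sA^T(K+\lambda I_n)^{-1}Y$.

\subsection{Radial waves and their covariance kernel}
Consider the problem
\begin{equation}\label{eq:wave}
c^{-2}\partial_{tt}^2w-\Delta w=0\ \text{ in }\R^3\times\R,\qquad w(\cdot,0)=0,\qquad \partial_tw(\cdot,0)=v_0 .
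\end{equation}
Fix $R>0$. A \emph{source} consists of a center $y\in\R^3$ and a \emph{profile} $v\in L^\infty(0,R)$, extended by zero. For $v_0(x)=v(|x-y|)$, the solution is
\begin{equation}\label{eq:radial}
w(x,t)=\frac{g(ct-r)-g(ct+r)}{2cr},\qquad r=|x-y|,\qquad g(s)=(Gv)(s):=\int_{|s|}^{\infty}u\,v(u)\,du .
\end{equation}
The function $g$ belongs to the space $E$ of even real functions in $L^2(\R)$ supported in $[-R,R]$.

We put on $v$ a centered Gaussian prior with covariance $\kappa$ on $[0,R]^2$ and RKHS $\cH_\kappa$. We assume throughout that
\begin{equation}\label{eq:K}
\kappa(r,r)-2\kappa(r,r')+\kappa(r',r')\le C|r-r'|^2 .
\end{equation}
The covariance of the field \eqref{eq:radial} is then the truncated radial kernel $k_{\mathrm v}^{\mathrm{wave}}$ of \cite{hnr}, Proposition 3.4, with $k_{\mathrm v}^0(r^2,r'^2)=\kappa(r,r')$. Condition \eqref{eq:K} holds for every $\kappa$ of class $C^2$. This includes the Mat\'ern model used in the experiments of \cite{hnr}, for which $\cH_\kappa$ is dense in $L^2(0,R)$.

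\section{Localization of extended sources}

\subsection{Setting, assumptions and objectives}\label{sub:setting}
\begin{enumerate}[label=\textit{(\roman*)},wide,labelindent=0pt]
\item The true field $w$ solves \eqref{eq:wave} with speed $c^*$ and $v_0(x)=\sum_{j=1}^Jv_j^*(|x-y_j^*|)$. The centers are distinct and the profiles are nonzero. The number $J$ is known, and $R$ is only an upper bound on the radii. We set $g^*=(Gv_j^*)_{j\le J}$.

\item The sensors $x_1,\dots,x_q$ form the \emph{layout}. Let $W(t)=(w(x_i,t))_{i\le q}$. With $\tau=T/N$, the $n=qN$ observations are
\[
Y_{ik}=w(x_i,k\tau)+\sigma\xi_{ik},\qquad 1\le i\le q,\quad 1\le k\le N,
\]
where $\sigma\ge0$ and the $\xi_{ik}$ are independent standard normal variables.

\item The hyperparameter is $\theta=(y_1,\dots,y_J,c)$, of dimension $p=3J+1$. We also allow the speed to be known, in which case $c=c^*$ and $p=3J$. Set $r_{ij}=|x_i-y_j|$ and $s_{ij}=r_{ij}/c$. We only consider parameters with all $r_{ij}>0$. For $g\in E^J$, the predicted signals are
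\begin{equation}\label{eq:A}
(A_\theta g)_i(t)=\sum_{j=1}^J\frac{g_j(ct-r_{ij})-g_j(ct+r_{ij})}{2c\,r_{ij}} .
\end{equation}
They are odd in $t$, and
\begin{equation}\label{eq:fourier}
\mathcal F(A_\theta g)=M_\theta f,\qquad M_\theta(\omega)=\Big(\frac{\sin(\omega s_{ij})}{s_{ij}}\Big)_{i\le q,\,j\le J},\qquad f_j(\omega)=-\ii c^{-3}\mathcal Fg_j(\omega/c).
\end{equation}
We write $A_*$, $M_*$ and $f^*$ at the true values, so that $W=A_*g^*$.

\item The profiles receive independent priors with covariance $\kappa$. Let $\cH=(G\cH_\kappa)^J$, with $\|(Gv_j)_j\|_{\cH}^2=\sum_j\|v_j\|_{\cH_\kappa}^2$. Let $\sA_\theta:\cH\to\R^n$ be $A_\theta$ followed by sampling, and $K_\theta=\sA_\theta\sA_\theta^T$. Thus $K_\theta$ is the covariance matrix of a sum of $J$ radial wave kernels. We fix any $\lambda>0$, not necessarily $\sigma^2$, and denote by $\cL_N(\theta)$ the quantity \eqref{eq:L} with $K=K_\theta$.

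\item Let $\cO$ be the open set of parameters such that $M_\theta(\omega)$ has rank $J$ for some real $\omega$. It depends only on the layout, and excludes for instance coinciding centers. If it is nonempty, its complement is Lebesgue null by analyticity. The search set $\Theta$ is any compact subset of $\cO$ that contains a neighborhood of $\theta^*$ and is invariant under relabeling of the centers. We assume that $cT\ge R+r_{ij}$ on $\Theta$, so that whole signals are recorded. Norms of signals are taken in $L^2([0,T],\R^q)$.
\end{enumerate}
Our goal is to describe the minimizers of $\cL_N$ over $\Theta$ as $N\to\infty$, with $R$ fixed.

\subsection{The number of sensors}
We call a layout \emph{identifying} if no sensor is at a true center and the following hold.
\begin{enumerate}[label=(I\arabic*)]
\item If $M_*(\omega)f^*(\omega)\in\Ran M_\theta(\omega)$ for all $\omega$ in some open interval, then $\theta$ is a relabeling of $\theta^*$.
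\item If $b\in\R^p$ and $(\partial_bM_*)(\omega)f^*(\omega)\in\Ran M_*(\omega)$ for all $\omega$ in some open interval, then $b=0$. Here $\partial_b$ is the derivative in $\theta$ along $b$.
\item There are $J$ sensors whose matching with the true centers of largest total length is unique.
\end{enumerate}
Condition (I3) implies $\theta^*\in\cO$ (Lemma \ref{lem:below}), so that search sets exist. The next proposition is the core of this article.

\begin{proposition}\label{prop:layout}
Let $q_0=5$ if the speed is unknown and $q_0=4$ if it is known.

\noindent$(i)$ For every family of $J$ sources and every $q\ge\max(J+1,q_0)$, Lebesgue almost every layout in $(\R^3)^q$ is identifying.

\noindent$(ii)$ If $J=1$, every layout that avoids $y_1^*$ and is contained in no sphere and no plane is identifying. If the speed is known, only planes have to be excluded.
\end{proposition}

No genericity, separation or sign condition is imposed on the sources. In particular, sensors drawn independently from a density are identifying with probability one.

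\begin{proposition}[Uniqueness and stability]\label{prop:stab}
Assume that the layout is identifying.

\noindent$(i)$ Suppose that at most $J$ sources of any radii, with centers off the sensors and some speed $c$, produce the signals $W(t)$ for all $t\ge0$. Then $c=c^*$, and they are the true sources.

\noindent$(ii)$ There are $\eta,C>0$ such that for all $\theta\in\Theta$ and $g\in E^J$ with $\|A_\theta g-W\|\le\eta$, after relabeling,
\begin{equation}\label{eq:stab}
|\theta-\theta^*|+\|g-g^*\|\le C\|A_\theta g-W\| .
\end{equation}
\end{proposition}

The count $J+1$ cannot be lowered by more than one.

\begin{proposition}\label{prop:lower}
Let $q<J$. For every layout, every $\theta$ and every $R>q\max_{i,j}r_{ij}$, there are smooth profiles, not all zero, whose signals vanish at all sensors and all times.
\end{proposition}

\begin{remark}
The exceptional set of layouts in Proposition \ref{prop:layout}$(i)$ depends on the sources, and this is unavoidable. Indeed, let $q<2J$, apply Proposition \ref{prop:lower} to $2J$ distinct centers, and split them into two groups of $J$. This gives two different families of at most $J$ sources with the same signals.
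\end{remark}

\begin{remark}
The value $q_0$ is optimal for $J=1$. Three sensors cannot tell a source from its mirror image in their plane. Four non coplanar sensors lie on a sphere. Unless $y_1^*$ is the center of that sphere, its image $y$ under inversion satisfies $|x_i-y|=\beta|x_i-y_1^*|$ for some $\beta>0$ and all $i$. The center $y$, the speed $\beta c^*$ and the function $\beta^2g_1^*(\cdot/\beta)$ then produce the same signals.
\end{remark}

\subsection{Asymptotic behaviour of the marginal likelihood}
Let $\hat\theta_N$ be a measurable minimizer of $\cL_N$ over $\Theta$, labeled so as to be closest to $\theta^*$. Let $\tilde m$ be the Kriging mean of the field for this hyperparameter, and $\tilde v_0=\partial_t\tilde m(\cdot,0)$. Let $P$ be the orthogonal projector of $L^2([0,T],\R^q)$ onto the closure of $A_*\cH$, and set
\begin{equation}\label{eq:info}
\psi_l=(I-P)\,\partial_{\theta_l}(A_\theta g^*)\big|_{\theta=\theta^*},\qquad \cI=\big(\langle\psi_l,\psi_{l'}\rangle\big)_{l,l'\le p}.
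\end{equation}

\begin{proposition}\label{prop:main}
Assume that the layout is identifying, and let $N\to\infty$.

\noindent$(i)$ For every $\theta\in\Theta$, in probability,
\begin{equation}\label{eq:limit}
\frac\lambda N\cL_N(\theta)\longrightarrow\frac1T\inf_{g\in\cH}\|W-A_\theta g\|^2+q\sigma^2+q\lambda\log\lambda .
\end{equation}
$(ii)$ If every $v_j^*$ lies in the closure of $\cH_\kappa$ in $L^2(0,R)$, then in probability
\[
\hat\theta_N\longrightarrow\theta^*,\qquad \sup_{0\le t\le T}\|\tilde m(\cdot,t)-w(\cdot,t)\|_{L^2(\R^3)}\longrightarrow0 .
\]
$(iii)$ If every $v_j^*$ lies in $\cH_\kappa$, then $\cI$ is invertible and
\begin{equation}\label{eq:clt}
\sqrt N\,(\hat\theta_N-\theta^*)\longrightarrow\mathcal N\big(0,\sigma^2T\,\cI^{-1}\big)\quad\text{in distribution.}
\end{equation}
Moreover, with probability tending to one,
\[
\sup_{0\le t\le T}\|\tilde m(\cdot,t)-w(\cdot,t)\|_{L^2(\R^3)}\le CN^{-2/5},\qquad \|\tilde v_0-v_0\|_{L^2(\R^3)}\le CN^{-3/20}.
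\]
\end{proposition}

\subsection{Discussion: multilateration and efficiency}
Take $J=1$, a known speed, $\sigma=0$, and $\kappa(r,r')=v_1^*(r)v_1^*(r')$ with $v_1^*$ a mollifier. Then $\cL_N$ is the regularized likelihood of \cite{hnr}. The infimum in \eqref{eq:limit} equals $\|W\|^2(1-r_\infty^2)$, where $r_\infty$ is the correlation between the true and the predicted signals. This is Proposition 3.7 of \cite{hnr}, up to the factor $1/T$ that comes from the Riemann sums. At the other extreme, when $\cH_\kappa$ is dense in $L^2(0,R)$, Point $(ii)$ applies to all bounded profiles.

The covariance in \eqref{eq:clt} is the semiparametric Cram\'er--Rao bound. Indeed, suppose that $g$ is known to lie in $g^*+F$, with $F\subset\cH$ finite dimensional. The asymptotic bound for $\theta$ in this Gaussian regression model is $\sigma^2T\cI_F^{-1}/N$, where $\cI_F$ is given by \eqref{eq:info} with $P$ the projector onto $A_*F$. The matrices $\cI_F$ decrease to $\cI$ as $F$ exhausts $\cH$.

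Multilateration can be read off $\cI$ at any radius. Take $J=1$, a known speed $c$, a dense $\cH_\kappa$, and sensors at distances $r_i>R$ from the center, in the unit directions $\nu_i$. The derivative of $g^*$ is odd, hence orthogonal to $E$, and a direct computation gives
\[
b^T\cI b=\frac{\|(g^*)'\|^2}{4c^3}\sum_{i=1}^q\frac{(\nu_i\cdot b)^2}{r_i^2}+\frac{\|g^*\|^2}{4c^3}\min_{\alpha\in\R}\sum_{i=1}^q\frac1{r_i^2}\Big(\frac{\nu_i\cdot b}{r_i}-\alpha\Big)^2 .
\]
The first term is the information of weighted least squares multilateration. The second comes from the decay of the amplitudes. Since $\|g^*\|\le R\|(g^*)'\|$, it is of relative order $R^2$ and disappears in the point source limit.

\section{Conclusion and perspectives}
The marginal likelihood of the radial wave kernels localizes sources of any size. When $J\ge4$, one sensor per source and one additional sensor are enough, even if the speed and the profiles are unknown. For profiles in the RKHS, the resulting estimator is efficient.

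Several questions remain. We do not know whether $q=J$ sensors suffice for large $J$. Our constants are not explicit, and the exponents for the reconstruction of $w$ and $v_0$ are not claimed to be optimal. The search set must stay inside $\cO$. Finally, we have not treated non radial sources or priors, a nonzero initial position, or the numerical minimization of $\cL_N$.

\appendix
\section{Appendix}

\subsection{Exponential sums}
For $u\in\R$, let $z^u$ be the function $\omega\mapsto e^{\ii\omega u}$. Let $\cR$ be the ring of finite sums $S=\sum_u\alpha_uz^u$ with complex coefficients. The $u$ such that $\alpha_u\neq0$ are the \emph{frequencies} of $S$. The ring $\cR$ is an integral domain, and we denote by $\cK$ its field of fractions, a subfield of the meromorphic functions. We use two operations.
\begin{itemize}
\item Let $V$ be a $\Q$-subspace of $\R$ and $\gamma$ a coset of $V$. We write $S^\gamma$ for the part of $S$ with frequencies in $\gamma$. If $S'$ has its frequencies in $V$, then $(S'S)^\gamma=S'S^\gamma$.
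\item A $\Q$-linear map $\varphi:\R\to\R$ induces a ring homomorphism $\varphi_\#$ of $\cR$, given by $\varphi_\#S=\sum_u\alpha_uz^{\varphi(u)}$.
\end{itemize}
We also use the following theorem \cite{dieudonne,flanders}: \emph{a linear space of real $J\times J$ matrices, all of which are singular, has dimension at most $J^2-J$.}

\begin{lemma}\label{lem:det}
Let $(u_{ij})_{i,j\le J}$ be real numbers whose $\Q$-span has dimension greater than $J^2-J$, and let $\alpha_{ij}$ be nonzero real numbers. Then $\det(\alpha_{ij}\sin(\omega u_{ij}))\neq0$ in $\cR$.
\end{lemma}
\begin{proof}
Suppose that the determinant is zero. Apply $\varphi_\#$, divide by $\omega^J$ and let $\omega\to0$. This gives $\det(\alpha_{ij}\varphi(u_{ij}))=0$ for every $\Q$-linear $\varphi:\R\to\R$. The matrices $(\alpha_{ij}\varphi(u_{ij}))$ form a real vector space whose dimension is that of the $\Q$-span of the $u_{ij}$. This contradicts the theorem above.
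\end{proof}

\begin{lemma}\label{lem:below}
Under (I3), there is a closed ball $U\subset\cO$ centered at $\theta^*$ such that $\|g\|\le C\|A_\theta g\|_{L^2(\R)}$ for all $\theta\in U$ and $g\in E^J$.
\end{lemma}
\begin{proof}
Expand the minor of $M_\theta$ on the $J$ sensors of (I3) as $\Delta_\theta=\sum_\nu\alpha_\nu z^{u_\nu}$, where $\nu$ runs over matchings and choices of signs. For $\theta$ in a small ball $U$, the $|\alpha_\nu|$ are bounded above and below. By (I3), one frequency $u_0$ exceeds all the others by a fixed $\varepsilon>0$. In particular $U\subset\cO$.

The cofactors are bounded on $\R$. Cramer's rule and \eqref{eq:fourier} therefore give $\|\Delta_\theta f_j\|\le C\|A_\theta g\|_{L^2(\R)}$. With $\phi(t)=g_j(ct)$, this says that $\Phi=\sum_\nu\alpha_\nu\phi(\cdot+u_\nu)$ satisfies $\|\Phi\|\le C\|A_\theta g\|_{L^2(\R)}$. Solving for the term $\nu=0$, we get for every $a\in\R$
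\[
\|\phi\|_{L^2(-\infty,a+\varepsilon)}\le C\big(\|\Phi\|+\|\phi\|_{L^2(-\infty,a)}\big).
\]
Since $\phi$ is supported in $[-R/c,R/c]$, a bounded number of iterations gives $\|\phi\|\le C\|\Phi\|$.
\end{proof}

From now on we take $U\subset\Theta$. For $\theta\in\Theta$ the signals are odd and vanish for $t>T$, so their norms on $\R$ and on $[0,T]$ differ by a factor $\sqrt2$.

\subsection{Sampling, determinant and noise estimates}
For $F,F':[0,T]\to\R^q$, set $\langle F,F'\rangle_N=\tau\sum_{k=1}^NF(k\tau)\cdot F'(k\tau)$, with seminorm $\|\cdot\|_N$. We use the same notation for the arrays $Y$ and $\xi$. Set $\mu=\lambda\tau$ and
\[
Q_N(\theta,g)=\|Y-A_\theta g\|_N^2+\mu\|g\|_{\cH}^2,\qquad D_N(\theta)=\log\det(I_n+K_\theta/\lambda)\ge0 .
\]
By \eqref{eq:ridge},
\begin{equation}\label{eq:decomp}
\mu\big(\cL_N(\theta)-n\log\lambda\big)=\min_{g\in\cH}Q_N(\theta,g)+\mu D_N(\theta).
\end{equation}

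Let $\|F\|_{BV}$ be the sum of $\sup|F|$ and the pointwise total variation of $F$. Let $S_NF$ be the step function equal to $F(k\tau)$ on $((k-1)\tau,k\tau]$. Then $\langle F,F'\rangle_N=\langle S_NF,S_NF'\rangle$, and
\begin{equation}\label{eq:sampling}
\|S_NF-F\|\le\sqrt\tau\,\|F\|_{BV},\qquad \|S_NF-F\|\le C\tau\operatorname{Lip}(F).
\end{equation}

For $g\in\cH$, let $\|g\|_1$ and $\|g\|_2$ be its norms in $H^1(-R,R)^J$ and $H^2(-R,R)^J$. By \eqref{eq:K}, the unit ball of $\cH_\kappa$ is uniformly bounded and uniformly Lipschitz. Since $(Gv)'(s)=-s\,v(|s|)$, we have $|g'|+|g''|\le C\|g\|_{\cH}$ almost everywhere on $(-R,R)$. Note that $g'$ may jump at $\pm R$. For an orthonormal basis $(v_\nu)$ of $\cH_\kappa$, we have $\sum_\nu v_\nu(r)^2=\kappa(r,r)$, and \eqref{eq:K} and Fatou's lemma give $\sum_\nu v_\nu'(r)^2\le C$ almost everywhere. Hence the embedding of $\cH$ into $H^2(-R,R)^J$ is Hilbert--Schmidt. As $g(\pm R)=0$, an integration by parts gives
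\begin{equation}\label{eq:interp}
\|g\|_1^2\le C\|g\|\,\|g\|_2,\qquad \|g\|_2\le C\|g\|_{\cH}.
\end{equation}

Let $B_\theta^lg=\partial_{\theta_l}(A_\theta g)$. This is a sum of terms $g_j(ct\pm r_{ij})$ and $g_j'(ct\pm r_{ij})$, with coefficients smooth in $(\theta,t)\in U\times[0,T]$. At the boundedly many times where $|ct\pm r_{ij}|=R$, only one-sided derivatives need exist. There we allow any convex combination of them. For all such versions, all $g\in\cH$ and all $\theta\ne\theta'$ in $U$,
\begin{equation}\label{eq:B}
\|F\|\le C\|g\|_1,\qquad\|F\|_{BV}\le C\|g\|_2\qquad\text{for }F=B_\theta^lg\ \text{ and for }F=\frac{(A_{\theta'}-A_\theta)g}{|\theta'-\theta|}.
\end{equation}
The first case holds because $g'$ has supremum and total variation on $\R$ at most $C\|g\|_2$. The second follows by integrating along the segment from $\theta$ to $\theta'$.

\begin{lemma}\label{lem:logdet}
$(i)$ On $\Theta$, we have $\tr K_\theta(K_\theta+\lambda I_n)^{-1}\le CN^{1/5}$ and $D_N(\theta)\le CN^{1/5}$.

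\noindent$(ii)$ If $\theta,\theta'\in U$ and $|\theta'-\theta|\le N^{-1/5}$, then $|D_N(\theta')-D_N(\theta)|\le CN^{2/5}|\theta'-\theta|$.
\end{lemma}
\begin{proof}
$(i)$ Let $m\ge1$ be an integer. Cut $[0,T]$ at the multiples of $T/m$ and at the times where $|ct\pm r_{ij}|=R$. Piecewise linear interpolation of $A_\theta g$ at these nodes has pointwise error at most $Cm^{-2}\|g\|_{\cH}$. So $\sA_\theta$ is within squared Hilbert--Schmidt distance $CNm^{-4}$ of an operator of rank at most $Cm$. The eigenvalues of $K_\theta$ beyond the $Cm$ largest thus sum to at most $CNm^{-4}$. For $0<s\le N$, the choice $m=\lceil(N/s)^{1/5}\rceil$ gives
\[
\tr K_\theta(K_\theta+sI_n)^{-1}\le Cm+\frac{CN}{sm^4}\le C(N/s)^{1/5}.
\]
The last bound also holds for $s>N$, because $\tr K_\theta\le CN$. We conclude with the identity $D_N(\theta)=\int_\lambda^\infty\tr K_\theta(K_\theta+sI_n)^{-1}\,ds/s$.

$(ii)$ Let $\Sigma=(I+\sA_\theta^T\sA_\theta/\lambda)^{-1}$, and let $(\zeta_\nu)$ be the image under $\Sigma^{1/2}$ of an orthonormal basis of $\cH$. Since $\Sigma\le I$, the Hilbert--Schmidt embedding gives $\sum_\nu\|\zeta_\nu\|_2^2\le C$. By $(i)$,
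\[
X^2:=\sum_\nu\|A_\theta\zeta_\nu\|_N^2=\mu\tr K_\theta(K_\theta+\lambda I_n)^{-1}\le CN^{-4/5}.
\]
Lemma \ref{lem:below} and \eqref{eq:sampling} give $\sum_\nu\|\zeta_\nu\|^2\le C(X^2+\tau^2)$. Hence $\sum_\nu\|\zeta_\nu\|_1^2\le CN^{-2/5}$, by \eqref{eq:interp} and the Cauchy--Schwarz inequality. By \eqref{eq:sampling} and \eqref{eq:B},
\[
X'^2:=\sum_\nu\|(A_{\theta'}-A_\theta)\zeta_\nu\|_N^2\le CN^{-2/5}|\theta'-\theta|^2 .
\]
We now use the concavity of $\log\det$, on the finite dimensional span of the ranges of $\sA_\theta^T$ and $\sA_{\theta'}^T$:
\[
D_N(\theta')-D_N(\theta)\le\frac1\lambda\tr\Sigma\big(\sA_{\theta'}^T\sA_{\theta'}-\sA_\theta^T\sA_\theta\big)\le\frac{2XX'+X'^2}{\mu}\le CN^{2/5}|\theta'-\theta| .
\]
Exchanging $\theta$ and $\theta'$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:noise}
There are events $\Omega_N$, of probability tending to one, on which $\|\xi\|_N^2\le2qT$ and
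\begin{align}
|\langle\xi,A_\theta g\rangle_N|&\le CN^{-2/5}\big(\|A_\theta g\|_N+\sqrt\mu\,\|g\|_{\cH}\big),\label{eq:noise1}\\
|\langle\xi,F\rangle_N|&\le C\sqrt{\frac{\log N}{N}}\Big(\sqrt m\,\|F\|_N+\frac{\|F\|_{BV}}{\sqrt m}\Big),\label{eq:noise2}
\end{align}
for all $\theta\in\Theta$, all $g\in\cH$, all functions $F$ and all integers $1\le m\le N$.
\end{lemma}
\begin{proof}
The bound on $\|\xi\|_N$ is the law of large numbers. Let $H_\theta=K_\theta(K_\theta+\lambda I_n)^{-1}$. The Cauchy--Schwarz inequality for the form $\sA_\theta^T\sA_\theta+\lambda I$ gives
\[
\langle\xi,A_\theta g\rangle_N^2\le\tau\,(\xi^TH_\theta\xi)\,\big(\|A_\theta g\|_N^2+\mu\|g\|_{\cH}^2\big).
\]
The eigenvalues of $H_\theta$ lie in $[0,1]$, so $\mathbb E\exp(\xi^TH_\theta\xi/4)\le\exp(\tr H_\theta/2)$. By Lemma \ref{lem:logdet}, $\xi^TH_\theta\xi\le CN^{1/5}$ except with probability $\exp(-N^{1/5})$. The map $\theta\mapsto H_\theta$ is $CN$-Lipschitz in operator norm. A union bound over an $N^{-2}$-net of $\Theta$ proves \eqref{eq:noise1}.

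By another union bound, with probability tending to one, $|\sum_{k\in\beta}\xi_{ik}|\le3\sqrt{|\beta|\log N}$ for every $i$ and every interval $\beta$ of indices. Split $\{1,\dots,N\}$ into $m$ intervals of length at most $2N/m$. On each of them, write the samples of $F$ as their mean plus a remainder. The means give the first term of \eqref{eq:noise2}, by the Cauchy--Schwarz inequality. The remainders give the second, by summation by parts.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:layout}]
$(i)$ \emph{Step 1: choice of the layouts.} The $2J$ entire functions $f_j^*$ and $\omega f_j^*$ are nonzero and do not depend on the layout. Since $\cK$ is infinite, there is a $\cK$-linear form $\pi$ on their $\cK$-span that vanishes at none of them. After multiplying $\pi$ by a common denominator,
\[
a_j:=\pi(f_j^*)\in\cR\setminus\{0\},\qquad a_j':=\pi(\omega f_j^*)\in\cR\setminus\{0\}.
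\]
Let $V_0$ be the $\Q$-span of the frequencies of these sums, and let $F_0\subset\mathbb C$ be the field generated by their coefficients. Both are countable. We require the following of the layout.
\begin{enumerate}[label=(G\arabic*)]
\item The $qJ$ numbers $s_{ij}^*$ are $\Q$-linearly independent modulo $V_0$.
\item For each $i$, the numbers $1/s_{i1}^*,\dots,1/s_{iJ}^*$ are linearly independent over $F_0$.
\item If $|x_i-y|/c\in\{s_{i1}^*,\dots,s_{iJ}^*\}$ for all $i$, then $(y,c)=(y_j^*,c^*)$ for some $j$.
\item The sensors lie on no plane and, if the speed is unknown, on no sphere.
\end{enumerate}
Each condition holds almost everywhere. This is clear for (G4). For (G1) and (G2), there are countably many relations to exclude. Each is the vanishing of a function of the layout that is analytic on the connected set where no sensor is at a center. This function is not identically zero, because it is singular where some sensor reaches some center.

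For (G3), fix a map $i\mapsto j(i)$ and consider the $q$ equations
\[
|x_i-y|^2/c^2-|x_i-y_{j(i)}^*|^2/c^{*2}=0
\]
in the unknowns $(y,c,x_1,\dots,x_q)$. We work on the open set where $(y,c)$ is not a true pair and no sensor is at a true center. If the $i$-th equation holds and its gradient in $x_i$ vanishes, then comparing norms gives $c=c^*$, and then $y=y_{j(i)}^*$, which is excluded. The solutions therefore form a manifold of dimension $(q_0-1)+2q<3q$. Its projection onto the space of layouts is Lebesgue null.

Fix a layout satisfying (G1)--(G4). Condition (I3) follows from (G1). In Steps 2 to 4 we prove (I1), so let $\theta$ satisfy its hypothesis. If $h\in\cR^q$ and $h^TM_\theta=0$, then $h^TM_*f^*$ vanishes on an interval, hence identically. Applying $\pi$ gives
\begin{equation}\label{eq:hd}
h^Td=0,\qquad\text{where}\quad d_i=\sum_{j=1}^Ja_j\,\frac{z^{s_{ij}^*}-z^{-s_{ij}^*}}{s_{ij}^*}.
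\end{equation}

\emph{Step 2: the delays $s_{ij}$ are almost independent.} Take any $J+1$ rows of $M_\theta$. They contain a minimal $\cK$-linearly dependent set $I$, with $\ell+1$ elements, where $1\le\ell\le J$. Choose $\ell$ columns on which these rows have rank $\ell$. Let $h=(h_i)_{i\in I}$ be the vector of signed maximal minors of this $(\ell+1)\times\ell$ submatrix. It annihilates every column of $M_\theta$, so it satisfies \eqref{eq:hd}. By minimality, every $h_i$ is nonzero. In Steps 2 to 4, vectors are restricted to the rows in $I$.

Let $V$ be the $\Q$-span of $V_0$ and of the $\ell(\ell+1)$ delays $s_{ij}$ in the submatrix. Define $\delta\ge0$ by $\dim V/V_0=\ell(\ell+1)-\delta$. Let $\pm\gamma_1,\dots,\pm\gamma_m$ be the distinct nonzero cosets among the $\pm s_{ij}^*+V$, for $i\in I$ and $j\le J$. Let $\rho$ be the number of rows $i\in I$ for which some $s_{ij}^*\notin V$. By (G1), $(\ell+1)J\le\dim V/V_0+m$, that is,
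\begin{equation}\label{eq:count}
m\ge(\ell+1)(J-\ell)+\delta .
\end{equation}
Since $h$ has its frequencies in $V$, every part $d^\gamma$ lies in the hyperplane $h^\perp=\{x\in\cK^I:h^Tx=0\}$.

We claim that the $2m$ vectors $d^{\pm\gamma_1},\dots,d^{\pm\gamma_m}$ are linearly independent over $\cK$. Assume that the exterior product $\Lambda$ of the first $2(k-1)$ of them is nonzero, with $\Lambda=1$ if $k=1$. Write $\gamma=\gamma_k$. Let $\mathcal E$ be the set of pairs $e=(i,j)$, $i\in I$, for which one of $\pm s_{ij}^*$, denoted by $u_e$, lies in $\gamma$. Then
\[
d^{\gamma}=\sum_{e\in\mathcal E}z^{u_e}b_e,\qquad d^{-\gamma}=-\sum_{e\in\mathcal E}z^{-u_e}b_e,
\]
where $b_e$ is $a_j/u_e$ times the $i$-th coordinate vector. As $h_i\ne0$, we have $b_e\notin h^\perp$, and so $\Lambda\wedge b_e\neq0$.

The entries of $\Lambda$ and of the $b_e$ have their frequencies in $V'=V_0+\Span_\Q\{s_e^*:e\notin\mathcal E\}$. By (G1), the $u_e$ are independent modulo $V'$. Hence $\Lambda\wedge d^\gamma\ne0$. Suppose that $\Lambda\wedge d^\gamma\wedge d^{-\gamma}=0$. The numbers $u_e-u_{e'}$ with $e\neq e'$ are distinct modulo $V'$, so $\Lambda\wedge b_e\wedge b_{e'}=0$ for all $e,e'$. It follows that $\Lambda\wedge d^\gamma\wedge b_{e'}=0$. Thus $b_{e'}$ is a combination of $d^\gamma$ and of the factors of $\Lambda$, which all lie in $h^\perp$. This contradiction proves the claim.

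The $2m$ vectors lie in a space of dimension $\ell$ and are supported on $\rho$ rows. Hence $2m\le\ell$ and $2m\le\rho$. Together with \eqref{eq:count}, this gives
\begin{equation}\label{eq:count2}
\ell=J,\qquad\delta\le m<J,\qquad 2m\le\rho .
\end{equation}
In particular, $I$ consists of all the $J+1$ rows we started from, and the submatrix contains all columns.

\emph{Step 3: each row spans the true delays.} Let $U_i=\Span_\Q\{s_{i1},\dots,s_{iJ}\}$. Call a row $i\in I$ \emph{free} if $s_{i1},\dots,s_{iJ}$ are independent modulo $V_0$. At most $\delta$ rows are not free.

Let $i$ be free. There is a $\Q$-linear map $\varphi:\R\to\R$ with kernel $U_i$ which is the identity on $V_0$. For $k\neq i$, the minor $h_k$ contains row $i$, so $\varphi_\#h_k=0$. The $J^2$ numbers $\varphi(s_{kj})$, $k\in I\setminus\{i\}$, span a $\Q$-space of dimension at least $J(J+1)-\delta-J>J^2-J$. By Lemma \ref{lem:det}, $\varphi_\#h_i\neq0$. Applying $\varphi_\#$ to \eqref{eq:hd} therefore gives
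\[
\sum_{j=1}^J\frac1{s_{ij}^*}\,a_j\big(z^{\varphi(s_{ij}^*)}-z^{-\varphi(s_{ij}^*)}\big)=0 .
\]
The factor of $1/s_{ij}^*$ has its coefficients in $F_0$, so it vanishes by (G2). As $a_j\ne0$, we get $\varphi(s_{ij}^*)=0$. Thus $s_{ij}^*\in U_i\subset V$ for every $j$.

Consequently $\rho\le\delta$, and \eqref{eq:count2} gives $2m\le\delta\le m$. So $m=\delta=0$ and every row is free. By dimension, $U_i=\Span_\Q\{s_{i1}^*,\dots,s_{iJ}^*\}$ for every $i\in I$.

\emph{Step 4: proof of (I1).} Fix $i\in I$ and let $V_i=V_0+\sum_{k\in I\setminus\{i\}}U_k$. By (G1), $U_i\cap V_i=\{0\}$. The sums $h_i$ and $d_k$, $k\neq i$, have their frequencies in $V_i$. Expanding $h_k$ along row $i$ shows that, for $k\ne i$, the frequencies of $h_kd_k$ lie in the cosets $\pm s_{ij'}+V_i$, $j'\le J$. On the other hand, the part of $h_id_i$ in the coset $s_{ij}^*+V_i$ is $h_ia_jz^{s_{ij}^*}/s_{ij}^*\neq0$. By \eqref{eq:hd}, $s_{ij}^*\equiv\pm s_{ij'}$ modulo $V_i$ for some $j'$. Both delays are positive and lie in $U_i$, so they are equal.

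The $s_{ij}^*$ are distinct, and the $J+1$ rows were arbitrary. Therefore
\[
\{s_{i1},\dots,s_{iJ}\}=\{s_{i1}^*,\dots,s_{iJ}^*\}\qquad\text{for every }i\le q .
\]
By (G3), each $(y_j,c)$ is a true pair. The $y_j$ are distinct because the $s_{1j}$ are. This proves (I1).

\emph{Step 5: proof of (I2).} Let $b$ satisfy the hypothesis of (I2), and let $\dot s_{ij}$ be the derivative of $s_{ij}$ along $b$ at $\theta^*$. Fix $(i,j)$ and a set $I\ni i$ of $J+1$ rows. Let $h$ now be the vector of signed maximal minors of $M_*$ on $I$. By Lemma \ref{lem:det}, $h_i\neq0$. As before, $h^T(\partial_bM_*)f^*=0$, and applying $\pi$ gives
\[
\sum_{k\in I}h_k\sum_{j'=1}^J\dot s_{kj'}\Big(a_{j'}'\frac{\cos(\omega s_{kj'}^*)}{s_{kj'}^*}-a_{j'}\frac{\sin(\omega s_{kj'}^*)}{(s_{kj'}^*)^2}\Big)=0 .
\]
The left side has the form $S_0+S_1\cos(\omega s_{ij}^*)+S_2\sin(\omega s_{ij}^*)$, with $S_1=h_ia_j'\dot s_{ij}/s_{ij}^*$. The frequencies of $S_0,S_1,S_2$ lie in the $\Q$-span of $V_0$ and of the other true delays. By (G1), this span does not contain $s_{ij}^*$. Hence $S_1=0$, and $\dot s_{ij}=0$.

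Write $b=(\dot y_1,\dots,\dot y_J,\dot c)$, with $\dot c=0$ if the speed is known. For each $j$, the polynomial
\begin{equation}\label{eq:poly}
x\longmapsto\partial_b\big(|x-y_j|^2/c^2\big)=-2(x-y_j^*)\cdot\dot y_j/c^{*2}-2\dot c\,|x-y_j^*|^2/c^{*3}
\end{equation}
vanishes at every sensor. By (G4) it is zero, so $b=0$.

\medskip
$(ii)$ Condition (I3) is trivial, and we drop the index $j$. Under the hypothesis of (I1), the $2\times2$ minors of $(M_*\,|\,M_\theta)$ vanish identically. Since $\sin(\omega s)/s=\omega-s^2\omega^3/6+O(\omega^5)$, their terms in $\omega^4$ show that $s_i^2-s_i^{*2}$ does not depend on $i$. So $|x-y|^2/c^2-|x-y^*|^2/c^{*2}$ is constant on the sensors. By the assumption on the layout it is constant on $\R^3$, which gives $\theta=\theta^*$. In the same way, the minors of $(M_*\,|\,\partial_bM_*)$ show under the hypothesis of (I2) that \eqref{eq:poly} is constant on the sensors. It is then constant on $\R^3$, and $b=0$.
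\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
$(i)$ Add zero profiles to the competing family so that it has $J$ centers. By oddness and \eqref{eq:fourier}, $M_\theta f=M_*f^*$. By (I1), $\theta=\theta^*$ after relabeling. Since $M_*(\omega)$ has rank $J$ outside a discrete set, $f=f^*$.

$(ii)$ Suppose that the statement fails. There are then $\theta_k\in\Theta$ and $g_k\in E^J$ such that $\varepsilon_k=\|A_{\theta_k}g_k-W\|\to0$ and, for every labeling,
\begin{equation}\label{eq:fail}
k\,\varepsilon_k<|\theta_k-\theta^*|+\|g_k-g^*\| .
\end{equation}
We may assume that $\theta_k\to\theta\in\Theta$. Choose a compact interval on which $M_\theta(\omega)$ has rank $J$. On this interval, the orthogonal projectors $\Pi_k(\omega)$ onto $(\Ran M_{\theta_k}(\omega))^\perp$ converge uniformly to the corresponding projector $\Pi(\omega)$ for $\theta$. By Plancherel's formula, $\Pi_kM_*f^*$ has $L^2$ norm at most $C\varepsilon_k$. Hence $\Pi M_*f^*=0$ on the interval. By (I1), we may relabel so that $\theta_k\to\theta^*$.

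Set $u_k=\theta_k-\theta^*$ and $e_k=g_k-g^*$. Since $g^*\in H^1(\R)^J$, the map $\theta\mapsto A_\theta g^*$ is differentiable with values in $L^2$. We have
\begin{equation}\label{eq:split}
A_{\theta_k}g_k-W=A_{\theta_k}e_k+(A_{\theta_k}-A_*)g^* .
\end{equation}
Lemma \ref{lem:below} gives $\|e_k\|\le C(\varepsilon_k+|u_k|)$. With \eqref{eq:fail}, this shows that for large $k$ we have $u_k\ne0$, $\|e_k\|\le C|u_k|$ and $\varepsilon_k=o(|u_k|)$. Along a subsequence, $u_k/|u_k|\to b\neq0$ and $e_k/|u_k|\to e$ weakly in $E^J$. The adjoints $A_{\theta_k}^T$ converge strongly to $A_*^T$, by continuity of translations and dilations in $L^2$. Dividing \eqref{eq:split} by $|u_k|$ and passing to the weak limit, we obtain
\begin{equation}\label{eq:tangent}
\partial_b(A_\theta g^*)\big|_{\theta=\theta^*}\in A_*E^J .
\end{equation}
The Fourier transform of the left side is $(\partial_bM_*)f^*+M_*\partial_bf$, where $f$ depends on $c$ through \eqref{eq:fourier}. So \eqref{eq:tangent} and (I2) force $b=0$, a contradiction.
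\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\ell\le q<J$ be the rank of $M_\theta$ over $\cK$. Choose an $\ell\times(\ell+1)$ submatrix of rank $\ell$. Its signed maximal minors, completed by zeros, form a nonzero vector $(\Delta_j)_{j\le J}$ in the kernel of $M_\theta$. Each $\omega^\ell\Delta_j(\omega)$ is real and even, and the frequencies of $\Delta_j$ have modulus at most $q\max r_{ij}/c$. Let $\chi\neq0$ be smooth, real, even and supported close to $0$. Define $g_j$ by
\[
\mathcal Fg_j(\omega/c)=\omega^\ell\Delta_j(\omega)\,\mathcal F\chi(\omega).
\]
Then $g_j$ is smooth, real, even and supported in $(-R,R)$, and $A_\theta g=0$ by \eqref{eq:fourier}. The profiles $v_j(r)=-g_j'(r)/r$ are smooth and satisfy $Gv_j=g_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We work on the events $\Omega_N$ of Lemma \ref{lem:noise}. For all $\theta$ and $g$,
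\begin{equation}\label{eq:expand}
Q_N(\theta,g)-\sigma^2\|\xi\|_N^2=\|W-A_\theta g\|_N^2+\mu\|g\|_{\cH}^2+2\sigma\langle\xi,W-A_\theta g\rangle_N .
\end{equation}

$(i)$ For fixed $g\in\cH$, the right side tends to $\|W-A_\theta g\|^2$. The minimizer $g_N$ of $Q_N(\theta,\cdot)$ satisfies $Q_N(\theta,g_N)\le Q_N(\theta,0)\le C$. Hence $\|A_\theta g_N\|_N+\sqrt\mu\|g_N\|_{\cH}\le C$. By Lemma \ref{lem:noise} and \eqref{eq:sampling}, the right side of \eqref{eq:expand} at $g_N$ is at least $\|W-A_\theta g_N\|^2-o(1)$. Its minimum therefore tends to $\inf_g\|W-A_\theta g\|^2$. Finally $\|\xi\|_N^2\to qT$ in probability and $\mu D_N(\theta)\to0$, so \eqref{eq:decomp} gives \eqref{eq:limit}.

\medskip
$(ii)$ Write $\hat\theta=\hat\theta_N$, let $\hat g$ minimize $Q_N(\hat\theta,\cdot)$, and set
\[
u=\hat\theta-\theta^*,\qquad e=\hat g-g^*,\qquad F=A_{\hat\theta}\hat g-W,\qquad Z=\|F\|_N+\sqrt\mu\,\|\hat g\|_{\cH}.
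\]
By \eqref{eq:decomp}, the pair $(\hat\theta,\hat g)$ minimizes $Q_N+\mu D_N$ over $\Theta\times\cH$. Comparing it with $(\theta^*,g^\circ)$ for any $g^\circ\in\cH$, and using Lemma \ref{lem:logdet}, we get
\begin{equation}\label{eq:basic}
Z^2/2\le\|A_*g^\circ-W\|_N^2+\mu\|g^\circ\|_{\cH}^2+2\sigma\langle\xi,A_{\hat\theta}\hat g-A_*g^\circ\rangle_N+CN^{-4/5}.
\end{equation}
For fixed $g^\circ$, the noise term is $O(N^{-2/5}(Z+1))$ by \eqref{eq:noise1}. As $g^\circ$ can be taken arbitrarily close to $g^*$ in $L^2$, we obtain $Z\to0$, uniformly on $\Omega_N$. By \eqref{eq:sampling}, $\|F\|\le\|F\|_N+C\tau(1+\|\hat g\|_{\cH})\le C(Z+\tau)$. For large $N$, Proposition \ref{prop:stab} gives
\begin{equation}\label{eq:ue}
|u|+\|e\|\le C(Z+\tau)\longrightarrow0 .
\end{equation}

The Kriging mean $\tilde m$ is the field \eqref{eq:radial} summed over the sources $(\hat y_j,\hat g_j)$, with speed $\hat c$. The field \eqref{eq:radial} has $L^2(\R^3)$ norm at most $C\|g\|$. For a fixed profile, it is a Lipschitz function of $(y,c)$ with values in $L^2(\R^3)$, uniformly in $t\le T$. Indeed, the derivatives in $y$ and $c$ of the Fourier multiplier $e^{-\ii\zeta\cdot y}\sin(ct|\zeta|)/(c|\zeta|)$ are bounded. Hence
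\begin{equation}\label{eq:field}
\sup_{0\le t\le T}\|\tilde m(\cdot,t)-w(\cdot,t)\|_{L^2(\R^3)}\le C(|u|+\|e\|),
\end{equation}
which proves $(ii)$.

\medskip
$(iii)$ \emph{Step 1: preliminary rates.} Take $g^\circ=g^*$ in \eqref{eq:basic}, and write $F=A_{\hat\theta}e+(A_{\hat\theta}-A_*)g^*$. By \eqref{eq:B}, the second term has $BV$ norm at most $C|u|$. Apply \eqref{eq:noise1} to the first term and \eqref{eq:noise2} with $m=1$ to the second. Using \eqref{eq:ue}, we get $Z^2\le CN^{-2/5}(Z+\sqrt\tau)+CN^{-4/5}$, so $Z\le CN^{-2/5}$. With \eqref{eq:interp},
\begin{equation}\label{eq:rates}
\|F\|_N+|u|+\|e\|\le CN^{-2/5},\qquad\|e\|_2\le CN^{1/10},\qquad\|e\|_1\le CN^{-3/20}.
\end{equation}
The bound on the field follows from \eqref{eq:field}. The $L^2(\R^3)$ norm of $v(|\cdot|)$ equals $\sqrt{2\pi}\|(Gv)'\|$, and the true profiles are Lipschitz on $[0,R]$. Hence $\|\tilde v_0-v_0\|_{L^2(\R^3)}\le C(\|e\|_1+|u|^{1/2})\le CN^{-3/20}$.

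\emph{Step 2: least favorable directions.} The space $A_*E^J$ is closed by Lemma \ref{lem:below}. So $b^T\cI b=0$ implies \eqref{eq:tangent}, and then $b=0$ by (I2). Thus $\cI$ is invertible.

Let $\beta_l=B_{\theta^*}^lg^*$, and let $\gamma_{N,l}\in\cH$ minimize $\|\beta_l-A_*\gamma\|_N^2+\mu\|\gamma\|_{\cH}^2$. Set $\psi_{N,l}=\beta_l-A_*\gamma_{N,l}$. These objects are deterministic, and
\begin{equation}\label{eq:normal}
\langle\psi_{N,l},A_*g\rangle_N=\mu\langle\gamma_{N,l},g\rangle_{\cH}\qquad\text{for all }g\in\cH .
\end{equation}
Comparison with $\gamma=0$ shows that $\|\psi_{N,l}\|_N$ and $\mu\|\gamma_{N,l}\|_{\cH}^2$ are bounded. By \eqref{eq:sampling} and Lemma \ref{lem:below}, $\|\gamma_{N,l}\|\le C$. Then \eqref{eq:interp} gives
\begin{equation}\label{eq:gamma}
\|\gamma_{N,l}\|_2\le CN^{1/2},\qquad\|\gamma_{N,l}\|_1\le CN^{1/4}.
\end{equation}
Comparison with an arbitrary fixed $\gamma$ shows that $\limsup_N(\|\psi_{N,l}\|_N^2+\mu\|\gamma_{N,l}\|_{\cH}^2)\le\|\psi_l\|^2$. On the other hand, $\|\psi_{N,l}\|^2=\|\psi_l\|^2+\|\psi_{N,l}-\psi_l\|^2$. Also $\|S_N\psi_{N,l}-\psi_{N,l}\|\to0$, by the first bound of \eqref{eq:sampling} for $\beta_l$ and the second for $A_*\gamma_{N,l}$. Therefore
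\begin{equation}\label{eq:psi}
S_N\psi_{N,l}\to\psi_l\ \text{ in }L^2,\qquad\mu\|\gamma_{N,l}\|_{\cH}^2\to0 .
\end{equation}

\emph{Step 3: the score equation.} Fix $l$, write $\gamma=\gamma_{N,l}$ and $\psi=\psi_{N,l}$, and let $b$ be the $l$-th coordinate vector. For large $N$, $\hat\theta$ is interior to $U$. By minimality and Lemma \ref{lem:logdet}$(ii)$, for small $|s|$,
\[
Q_N(\hat\theta+sb,\hat g-s\gamma)-Q_N(\hat\theta,\hat g)\ge-CN^{-3/5}|s| .
\]
The right derivative at $s=0$ is thus at least $-CN^{-3/5}$, and the left derivative is at most $CN^{-3/5}$. Some convex combination of them has modulus at most $CN^{-3/5}$. For the corresponding version of $B_{\hat\theta}^l$,
\begin{equation}\label{eq:score}
\langle\sigma\xi-F,\,B_{\hat\theta}^l\hat g-A_{\hat\theta}\gamma\rangle_N+\mu\langle\hat g,\gamma\rangle_{\cH}=O(N^{-3/5}).
\end{equation}
Write $B_{\hat\theta}^l\hat g-A_{\hat\theta}\gamma=\psi+\varrho$, where
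\[
\varrho=B_{\hat\theta}^le+(B_{\hat\theta}^l-B_{\theta^*}^l)g^*-(A_{\hat\theta}-A_*)\gamma .
\]
The function $(g^*)'$ is bounded, and it is Lipschitz on each of the three intervals delimited by $\pm R$. So for $\theta\in U$, the function $(B_\theta^l-B_{\theta^*}^l)g^*$ is bounded, and it is $O(|\theta-\theta^*|)$ outside a set of measure $O(|\theta-\theta^*|)$. Hence
\begin{equation}\label{eq:holder}
\|(B_\theta^l-B_{\theta^*}^l)g^*\|\le C|\theta-\theta^*|^{1/2}.
\end{equation}
Combining \eqref{eq:B}, \eqref{eq:rates}, \eqref{eq:gamma} and \eqref{eq:holder} gives $\|\varrho\|\le CN^{-3/20}$ and $\|\varrho\|_{BV}\le CN^{1/10}$. By \eqref{eq:sampling}, also $\|\varrho\|_N\le CN^{-3/20}$. Using \eqref{eq:noise2} with $m=\lceil N^{1/4}\rceil$, we obtain
\[
|\langle F,\varrho\rangle_N|\le CN^{-11/20},\qquad|\langle\xi,\varrho\rangle_N|\le CN^{-1/2-1/40}\sqrt{\log N}.
\]
Both are $o(N^{-1/2})$, so \eqref{eq:score} becomes
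\begin{equation}\label{eq:score2}
\langle F,\psi\rangle_N-\mu\langle\hat g,\gamma\rangle_{\cH}=\sigma\langle\xi,\psi\rangle_N+o(N^{-1/2}).
\end{equation}

\emph{Step 4: conclusion.} Decompose
\[
F=A_*e+\sum_{l'=1}^pu_{l'}\beta_{l'}+(A_{\hat\theta}-A_*)e+\Big[(A_{\hat\theta}-A_*)g^*-\sum_{l'=1}^pu_{l'}\beta_{l'}\Big].
\]
By \eqref{eq:sampling}, \eqref{eq:B} and \eqref{eq:rates}, the third term has $\|\cdot\|_N$ seminorm at most $CN^{-11/20}$. The bracket has $L^2$ norm at most $C|u|^{3/2}$ by \eqref{eq:holder}, and $BV$ norm at most $C|u|$. Its $\|\cdot\|_N$ seminorm is thus at most $CN^{-3/5}$. For the first term, \eqref{eq:normal} and \eqref{eq:psi} give
\[
\langle A_*e,\psi\rangle_N-\mu\langle\hat g,\gamma\rangle_{\cH}=-\mu\langle g^*,\gamma\rangle_{\cH}=o(N^{-1/2}).
\]
Substituting in \eqref{eq:score2}, we obtain for every $l\le p$
\[
\sum_{l'=1}^p\langle\beta_{l'},\psi_{N,l}\rangle_N\,u_{l'}=\sigma\langle\xi,\psi_{N,l}\rangle_N+o(N^{-1/2}).
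\]
By \eqref{eq:psi}, the matrix on the left tends to $\cI$. The vector $(\langle\xi,\psi_{N,l}\rangle_N)_l$ is centered Gaussian, with covariance $\tau(\langle\psi_{N,l},\psi_{N,l'}\rangle_N)_{l,l'}=\tau(\cI+o(1))$. Since $\tau=T/N$ and $\mathbb P(\Omega_N)\to1$, Slutsky's lemma gives \eqref{eq:clt}.
\end{proof}

\end{document}
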